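# How many readings of a rough curve keep the root-n rate? Sharp bounds for density estimation in R passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local times allow the marginal density of a first-order stationary process to be estimated at rate √n from n completely observed curves. We determine how far the observation can be thinned when the curves are read at finitely many times, in R passes, each planned from the earlier ones. Our class consists of processes with roughness index H ∈ (0,1), a marginal density of integer smoothness β ≥ 1, and conditional densities given the past with λ ≤ β suitably bounded derivatives. Suppose that the radius of the class is large enough and that (2λ+1)H ≠ 1. For fixed R and an expected total of N readings, the minimax mean squared error at a point is of order

$$n^{-1}+N^{-2\beta/(2\beta+a_R)},\qquad a_R=\frac1{1+\theta+\dots+\theta^{R-1}},\qquad \theta=\min\{2\lambda+1,\,1/H\}.$$

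Hence an order of $n^{a_R/(2\beta)}$ readings per curve is necessary and sufficient for the parametric rate. If β ≥ 2 and fourth moments are bounded, an unknown 1/2-Hölder mean function leaves the answer unchanged.

## 1. Introduction

Functional data are modelled as curves but measured point by point. A spectrum or a surface profile can often be measured again, at new points chosen after inspecting the first scan. Both the number of readings and the number of scans have a cost.

Llop, Forzani and Fraiman [14] consider n independent copies of

$$X(t)=\mu(t)+e(t),\qquad t\in T,\tag{1}$$

where e is centred, is first-order stationary and has a local time. For constant μ they show that a nearest neighbor estimator built from the occupation measure attains the rate √n, and they stress that irregular paths make this possible. Their estimator uses every curve in full. We ask how far this requirement can be weakened, and whether irregularity still helps when readings are counted.

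The parametric rate in continuous time goes back to Castellana and Leadbetter [7]. Bosq [6] and Blanke and Pumo [5] found sampling schemes that preserve it, and Blanke [4] treated sampled paths of unknown regularity. The closest lower bound is that of Amorino and Gloter [1]. For a diffusion observed at N equidistant times, they show that the optimal squared error is the larger of the continuous-time rate and $N^{-2\beta/(2\beta+1)}$. This corresponds to one pass and $n^{1/(2\beta)}$ readings per curve. Adaptive observation times for a parametric diffusion are studied in [11]. We know of no earlier rates for a prescribed number R ≥ 2 of passes.

We find the exact exponent for every R, over the class described in the abstract. Take curves of Brownian roughness with β = λ = 2. The number of readings per curve needed for the rate √n is of order $n^{1/4}$ in one pass, $n^{1/12}$ in two and $n^{1/28}$ in three. The main step is the lower bound. It rests on a process that hides its density in a tree of random signs, with one level of the tree for each pass.

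Several ingredients are classical. The design combines splitting [12], inverse probability weights [10] and multilevel Monte Carlo [9]. Its variance is bounded by a dyadic martingale argument of the kind used for mixingales [15] and in stochastic sewing [13]. The lower bound uses local nondeterminism [3, 17] and broadcasting on trees [8], with an influence bound in the spirit of [2]. Exponents given by geometric sums also occur for batched bandits [16].

Section 2 treats the stationary case and Section 3 a nonconstant mean. Section 4 contains examples, including the one behind the lower bound. The proofs are collected in the Appendix.

## 2. Estimating the density of stationary processes in R passes

Let T = [0,1], and let $X_1,\dots,X_n$ be independent copies of a process X whose marginal density f does not depend on t. We estimate f(x) at a given point x.

An *R-pass design* selects, for k = 1,…,R, a finite set of pairs (i,t) and reads the values $X_i(t)$. The k-th set may depend on auxiliary randomness and on everything read in earlier passes, on all curves. The design has *budget* N ≥ 1 if the expected total number of readings is at most N under every law in the model.

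Fix H ∈ (0,1) and integers β ≥ 1 and 0 ≤ λ ≤ β. Put

$$\theta=\min\{2\lambda+1,1/H\},\qquad b_l=\sum_{j=0}^{l-1}\theta^j,\qquad a=a_R=1/b_R .$$

The positive constants c, C, and those implied by ≍, depend only on H, β, λ and the radius L below. They never depend on n, N or R.

For a resolution $r=2^{-jH}$, with j ≥ 0 an integer, define

$$\Delta_k=2^{-j+\lfloor jab_{R-k}\rfloor},\qquad \rho_k=\Delta_k^H,\qquad 0\le k\le R.\tag{2}$$

Then $1=\rho_0\ge\dots\ge\rho_R=r$. Since $b_{l+1}-\theta b_l=1$,

$$\frac{\rho_{k-1}}{r}\Big(\frac r{\rho_k}\Big)^{\theta}\asymp r^{-a},\qquad 1\le k\le R.\tag{3}$$

The dyadic intervals of length $\Delta_k$ in T are the *blocks* of level k. They form a tree, in which blocks of different levels count as different nodes even if their lengths agree. Blocks of level R are *leaves*. Draw U uniformly from [0,1), and let $t_B$ be the left endpoint of B plus $U\Delta_R$.

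Write Y(t) = X(t) − x and fix m > 0. Put $p_T=1$, and $W_B=1$ at levels 0 and 1. For a block B of level k with parent B′, let

$$W_B=1+\frac{Y(t_{B'})^2}{\rho_{k-1}^2}\quad(k\ge2),\qquad q_B=\frac{m\Delta_k}{\rho_{k-1}W_B},\qquad p_B=\min\{p_{B'},q_B\}.$$

The root is selected at the outset. In pass k, each child B of a selected block B′ of level k−1 is selected independently with probability $p_B/p_{B'}$. If B is selected, $X(t_B)$ is read. This uses only values from earlier passes. For a function g, set

$$Z(g,r,m)=\sum_{\text{selected leaves }D}\frac{\Delta_R\,g(Y(t_D))}{p_D}.$$

Fix a bounded kernel K supported in [−1,1], with integral one and vanishing moments of orders 1,…,β. Write $K_r=r^{-1}K(\cdot/r)$ and $r_j=2^{-jH}$. Let $h=r_J$ be the largest $r_j$ not exceeding $N^{-1/(2\beta+a)}$.

If λ ≥ 1, put $g_0=K$ and $g_j=K_{r_j}-K_{r_{j-1}}$ for 1 ≤ j ≤ J. If λ = 0, use only the index j = J, with $g_J=K_h$. The estimator is

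$$\hat f(x)=\frac1n\sum_{i=1}^n\sum_j Z_i(g_j,r_j,m_j),\qquad m_j=\frac{c_0\,aN}{Rn}\Big(\frac h{r_j}\Big)^{a/2},\tag{4}$$

where $c_0$ is a small constant and $Z_i$ is computed on curve i. The terms use independent randomizations and share the same R passes.

### 2.1. Assumptions, upper bound and lower bound

Let $\mathcal P=\mathcal P(H,\beta,\lambda,L)$ be the class of laws satisfying the following conditions.

**A1** X has continuous paths and every X(t) has the same density f. The functions $f,\dots,f^{(\beta-1)}$ are bounded by L, and $f^{(\beta-1)}$ is L-Lipschitz.

**A2** For s < t and every interval I,

$$E\big[(X(t)-X(s))^2\,\mathbf 1\{X(t)\in I\}\big]\le L|I|(t-s)^{2H}.$$

**A3** X is adapted to a filtration $(\mathcal F_s)$ such that, for s < t, X(t) has a conditional density $p_{s,t}\in C^\lambda$ given $\mathcal F_s$. For s′ ≤ s < t, 0 ≤ j ≤ λ and all u,

$$E\Big[\Big(1+\frac{(X(s')-u)^2}{(t-s')^{2H}}\Big)\,p_{s,t}^{(j)}(u)^2\Big]\le L(t-s)^{-(2j+1)H}.$$

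Condition A2 says that the process moves by at most about $\delta^H$ in time δ. Condition A3 says that it cannot be predicted more accurately than that. Neither the Markov property nor strict stationarity is assumed.

Let $\mathcal M_R(n,N)$ be the infimum of $\sup_{\mathcal P}E(\tilde f-f(x))^2$ over all R-pass designs with budget N and all estimators $\tilde f$.

**Theorem 1. Upper bound.** *Assume (2λ+1)H ≠ 1. If $c_0$ is small enough, the design in (4) has budget N, and for all n, N, R ≥ 1,*

$$\sup_{\mathcal P}E\big(\hat f(x)-f(x)\big)^2\le \frac Cn+C^R N^{-2\beta/(2\beta+a_R)}.$$

**Theorem 2. Lower bound.** *There is $L_0=L_0(H,\beta)$ such that, for $L\ge L_0$ and all n, N, R ≥ 1,*

$$\mathcal M_R(n,N)\ge \frac cn+c^R N^{-2\beta/(2\beta+a_R)}.$$

**Corollary 3. The cost of the parametric rate.** *Assume $L\ge L_0$ and (2λ+1)H ≠ 1.*

*(i) For fixed R and $m_n\ge1/n$, we have $\mathcal M_R(n,nm_n)=O(1/n)$ if and only if $\liminf m_n n^{-a_R/(2\beta)}>0$.*

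*(ii) If λ ≥ 1, then $(1+o(1))\log\log n/\log\theta$ passes are necessary and sufficient for risk O(1/n) with a polylogarithmic number of readings per curve.*

**Remark 1.** With one pass the exponent does not depend on H. With R ≥ 2 and λ ≥ 1, rougher curves need strictly fewer readings, until H reaches 1/(2λ+1). With λ = 0 roughness brings no such gain, and $a_R=1/R$. For β = 2, the orders in Corollary 3(i) are as follows.

| | R = 1 | R = 2 | R = 3 | R = 4 |
|---|---|---|---|---|
| λ = 0, any H | $n^{1/4}$ | $n^{1/8}$ | $n^{1/12}$ | $n^{1/16}$ |
| λ = 2, H = 1/2 | $n^{1/4}$ | $n^{1/12}$ | $n^{1/28}$ | $n^{1/60}$ |
| λ = 2, H = 1/4 | $n^{1/4}$ | $n^{1/20}$ | $n^{1/84}$ | $n^{1/340}$ |

**Remark 2.** The cases β = 1 and β = 2 correspond to the smoothness assumed in Theorems 2 and 3 of [14]. Lemma 6 below, applied with λ = 0, shows that the time spent in [x−r, x+r] has second moment $O(r^2)$ throughout $\mathcal P$. This is the variance bound supplied by hypothesis H5 of [14].

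## 3. Estimating the density of non-stationary processes in R passes

Consider model (1), where the law of e belongs to $\mathcal P$ and

$$Ee(t)=0,\qquad Ee(t)^4\le L,\qquad |\mu(t)-\mu(s)|\le L|t-s|^{1/2}.\tag{5}$$

The mean μ is unknown. For a given $t_*\in T$, the target is the density of $X(t_*)$ at x. It equals $f(x-\mu(t_*))$, where f is now the density of e(t).

Put $n_0=\min\{n,N\}$ and $\ell=\lfloor\sqrt{n_0/3}\rfloor$. In the first pass, read each of $2\ell^2$ pilot curves once.

- Read $\ell^2$ of them at $t_*$, and call the average $\hat\mu_*$.
- Divide T into ℓ equal bins. In each bin, read ℓ of the other pilot curves at independent uniform times. Let $\hat\mu$ be the step function of the bin averages.

Apply (4) to the remaining curves, with budget N/3 and

$$Y(t)=X(t)-\hat\mu(t)+\hat\mu_*-x.$$

Take for h the largest $r_j$ not exceeding $\max\{N^{-1/(2\beta+a)},n_0^{-1/4}\}$. The times in the first pass of (4) do not depend on Y, so the pilot needs no extra pass. If $n_0<3$, use the estimator 0.

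**Theorem 4.** *Let β ≥ 2. In the model given by (1) and (5), this estimator satisfies the bound of Theorem 1 when (2λ+1)H ≠ 1. The bound of Theorem 2 holds for all R-pass designs with budget N when $L\ge L_0$.*

## 4. Examples

**Example 1.** Let X be a continuous Gaussian process with constant mean and constant positive variance. Suppose that $\operatorname{Var}(X(t)-X(s))$ and $\operatorname{Var}(X(t)\mid X(v),v\le s)$ are both of exact order $(t-s)^{2H}$. Then A1–A3 hold for every β and λ, with L large enough. This covers the process $w(t)/\sqrt t$ of [14] on time intervals away from zero.

It also covers the stationary process $G(t)=e^{-Ht}B_H(e^t)$, t ∈ ℝ, where $B_H$ is standard fractional Brownian motion. Pitt [17, Lemma 7.1] proved that $\operatorname{Var}(B_H(1)\mid B_H(v),|v-1|\ge d)\ge cd^{2H}$ for 0 < d ≤ 1. Thus G has variance one, $\operatorname{Var}(G(t)-G(s))\le C|t-s|^{2H}$, and

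$$\operatorname{Var}\big(G(t)\mid G(s),\,|s-t|\ge d\big)\ge cd^{2H},\qquad 0<d\le1.\tag{6}$$

**Example 2.** Let X be a Markov process satisfying A1, and let $\phi_v$ be the N(0,v) density. Suppose that, for some constant A, the transition densities obey the heat kernel bounds

$$|\partial_u^jp_{s,t}(y,u)|\le A(t-s)^{-j/2}\phi_{A(t-s)}(u-y),\qquad 0\le j\le\lambda.$$

Then A2 and A3 hold with H = 1/2, after enlarging L. For λ ≥ 1, Theorem 1 applies with $a_R=1/(2^R-1)$.

**Example 3. A least favourable process.** The class $\mathcal P$ is translation invariant, so take x = 0. Let $h=2^{-JH}$ and define $\Delta_k,\rho_k$ by (2) with r = h.

Let U be uniform on [0,1) and independent of G. In this example the blocks of level k = 1,…,R are the intervals $[U+l\Delta_k,U+(l+1)\Delta_k)$, l ∈ ℤ, and $t_B$ is the left endpoint of B. For a time t, write $t_1\le\dots\le t_R$ for the left endpoints of the blocks containing it.

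Put

$$\alpha_k=2^{k-R}(h/\rho_k)^\lambda,\qquad 0\le k\le R,$$

and take $0\le\varepsilon\le2^{-R}h^\beta$. Then $\varepsilon\le\alpha_0$, $\alpha_{k-1}/\alpha_k\le1/2$ and $\alpha_R=1$.

Independently of (U,G), attach a sign $\sigma_B=\pm1$ to each node of the tree. The signs of level 1 are independent with mean $\varepsilon/\alpha_1$. Given the earlier levels, the signs of level k are independent with means $(\alpha_{k-1}/\alpha_k)\sigma_{B'}$, where B′ is the parent. Along each branch, $\alpha_k\sigma_B$ is a martingale with mean ε.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on [−1/2,1/2] and supported in [−1,1]. For M ≥ 1 set

$$\Psi(v_1,\dots,v_R,z)=-\gamma\,v_R\,z\,\chi(z/M)\prod_{k=1}^R\chi(v_k/M).$$

Here γ > 0 is chosen so that the sup norms of the partial derivatives of Ψ of orders 0,…,β sum to one.

For the leaf D containing t, put $V_D=(G(t_k)/\rho_k)_{k\le R}$. Given U, G and the signs, let the variables $\xi_D$ be independent with densities

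$$\phi_1(z)\big(1+\sigma_D\Psi(V_D,z)\big).$$

These are densities because |Ψ| ≤ 1 and Ψ is odd in z. Finally let

$$X(t)=G(t)+h\,\xi_D\Lambda_D(t),\qquad t\in D,$$

where $\Lambda_D$ is the symmetric tent of height one on D. This process is continuous and, because of the uniform origin U, strictly stationary. Call its law on T $P_\varepsilon$ and its marginal density $f_\varepsilon$.

**Proposition 5.** *There are $h_0>0$ and $C_0$, depending only on H, and $L_0(H,\beta)$, such that the following hold for $h\le h_0$ and $M=C_0\sqrt R$.*

*(i) $P_\varepsilon\in\mathcal P(H,\beta,\lambda,L_0)$.*

*(ii) $f_\varepsilon(0)-f_0(0)\ge c^R\varepsilon$.*

*(iii) For any n and any R-pass design with at most N expected readings under $P_0$, the laws of the data satisfy*

$$\mathrm{KL}\big(P_0^{\rm data}\,\|\,P_\varepsilon^{\rm data}\big)\le C^RN\varepsilon^2h^{a_R}.$$

## 5. Conclusions

Over $\mathcal P$, with L large and (2λ+1)H ≠ 1, the parametric rate of [14] survives with an order of $n^{a_R/(2\beta)}$ readings per curve in R passes, and with no smaller order. Irregular paths reduce this number when a second pass is available and the conditional densities are smooth.

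The design is tuned to one point x and uses the parameters of the class. The lower bound concerns the whole class, and is not claimed for the Gaussian or Markov subclasses. At (2λ+1)H = 1 we prove only the lower bound.

## Appendix A

We begin with a bound for the sums

$$S_B=\Delta_R\sum_{\text{leaves }D\subset B}g(Y(t_D))$$

over the blocks of Section 2.

**Lemma 6.** *Assume A1–A3 and (2λ+1)H ≠ 1. Let g be supported in [−2r,2r], with |g| ≤ C/r. If r < 1, assume also that $\int u^jg(u)\,du=0$ for 0 ≤ j < λ. Then, for each value of U and each block B of level k ≥ 0,*

$$E[W_BS_B^2]\le C\Delta_k^2\,r^{-1}(r/\rho_k)^\theta .$$

**Proof of Lemma 6.** Let $s_0<\dots<s_{2^d-1}$ be the times $t_D$ of the leaves in B, so that $2^d=\Delta_k/\Delta_R$. Put

$$\eta_l=g(Y(s_l)),\qquad E_l=E[\,\cdot\mid\mathcal F_{s_l}],\qquad \|\zeta\|^2=E[W_B\zeta^2],\qquad \kappa=(\lambda+\tfrac12)H.$$

The weight $W_B$ is $\mathcal F_{s_0}$-measurable. We claim that

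$$\|E_{l-i}\eta_l\|\le Cr^{-1/2}(1+i)^{-\kappa},\qquad 0\le i\le l.\tag{A.1}$$

For k ≤ 1 the weight is 1. For k ≥ 2 let $s'=t_{B'}$. Then $(s_l-s')^H\le\rho_{k-1}$ and, since $r\le\rho_{k-1}$,

$$W_B\le C\big(1+(X(s')-u)^2/\rho_{k-1}^2\big)\quad\text{whenever }|u-x|\le2r.\tag{A.2}$$

Taking $u=X(s_l)$ and using A1 and A2 gives $\|\eta_l\|^2\le C/r$. This is the case i = 0, which is the only case when r = 1.

Let i ≥ 1. The λ-fold primitive $\tilde g$ of g is supported in [−2r,2r], and $\int|\tilde g|\le Cr^\lambda$. Integration by parts gives

$$E_{l-i}\eta_l=(-1)^\lambda\int\tilde g(u-x)\,p^{(\lambda)}_{s_{l-i},s_l}(u)\,du.$$

By Minkowski's inequality, (A.2) and A3, its norm is at most $Cr^\lambda(i\Delta_R)^{-\kappa}=Cr^{-1/2}i^{-\kappa}$. This proves (A.1).

Now put $\eta_l^j=E_{2^j\lfloor l/2^j\rfloor}\eta_l$ and $u_j=\sum_{i=1}^{2^j}i^{-\kappa}$. We have

$$\sum_l\eta_l=\sum_l\eta_l^d+\sum_{j=1}^d\sum_l(\eta_l^{j-1}-\eta_l^j).$$

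The first sum has norm at most $Cr^{-1/2}u_d$. For fixed j, split the inner sum into $2^{d-j}$ consecutive groups of $2^j$ terms. The group sums are martingale differences, and hence are orthogonal for $\|\cdot\|$. By (A.1), each has norm at most $Cr^{-1/2}u_j$. Therefore

$$\Big\|\sum_l\eta_l\Big\|\le Cr^{-1/2}\sum_{j=0}^d2^{(d-j)/2}u_j\le Cr^{-1/2}\,2^{d(1-\min\{\kappa,1/2\})},$$

where the last step uses κ ≠ 1/2. Since $2^{-d\min\{2\kappa,1\}}=(r/\rho_k)^\theta$, the lemma follows. ∎

**Proof of Theorem 1.** Consider one term Z = Z(g,r,m). Given X and U, a block B is selected with probability $p_B\le q_B$. Since f ≤ L, we have $E[1/W_B]\le\pi L\rho_{k-1}$ at level k ≥ 2. Each pass thus takes at most Cm readings on average.

Given X and U, the sums

$$Z^{(k)}=\sum_{\text{selected }B\text{ of level }k}S_B/p_B$$

form a martingale from $Z^{(0)}=S_T$ to $Z^{(R)}=Z$. Averaging over U gives

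$$E[Z\mid X]=\int_Tg(Y(t))\,dt.\tag{A.3}$$

Given X and U, the k-th increment has second moment

$$\sum_{B\text{ of level }k}S_B^2\Big(\frac1{p_B}-\frac1{p_{B'}}\Big)\le\sum_{B\text{ of level }k}\frac{S_B^2}{q_B},$$

because a term on the left vanishes unless $p_B=q_B$. By Lemma 6 and (3), the right side has expectation at most

$$\frac Cm\,\frac{\rho_{k-1}}r\Big(\frac r{\rho_k}\Big)^\theta\le\frac{Cr^{-a}}m.$$

Applying Lemma 6 also to the root, we obtain

$$EZ^2\le Cr^{\theta-1}+CRr^{-a}/m.\tag{A.4}$$

Each $g_j$ satisfies the hypotheses of Lemma 6 with $r=r_j$. Moreover $\sum_j(h/r_j)^{a/4}\le C/a$. The expected number of readings is therefore at most $CRn\sum_jm_j\le Cc_0N$, which is at most N for small $c_0$.

The sum $\sum_jr_j^{(\theta-1)/2}$ is bounded, since either θ > 1 or it has a single term. Minkowski's inequality and (A.4) give

$$\operatorname{Var}\hat f(x)\le\frac1nE\Big(\sum_jZ(g_j,r_j,m_j)\Big)^2\le\frac Cn+\frac{CR^2}{a^3}\,\frac{h^{-a}}N.$$

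Since $\sum_jg_j=K_h$, (A.3) and A1 bound the bias by $Ch^\beta$. The theorem follows from $1/a\le R\theta^R$ and $h\asymp N^{-1/(2\beta+a)}$. ∎

The examples require two facts about Gaussian vectors.

**Lemma 7.** *Let $(\zeta,\zeta_1,\dots,\zeta_p)$ be Gaussian, and let ζ have density q and variance v² > 0.*

*(i) If the vector is centred, then $q(u)E[\zeta_1^2\mid\zeta=u]\le C\operatorname{Var}(\zeta_1)/v$.*

*(ii) Suppose that $\operatorname{Var}\zeta_i\le d^2$ for all i, where d ≥ 1. Let Ψ be smooth, with the sup norms of its partial derivatives of orders 0,…,β summing to at most one. Put $w(u)=q(u)E[\Psi(\zeta_1,\dots,\zeta_p)\mid\zeta=u]$. Then, for j ≤ β,*

$$q^{(j)}(u)^2\le Cv^{-2j-1}q(u),\qquad w^{(j)}(u)^2\le Cd^{2j}v^{-2j-1}q(u).$$

*The constants depend only on β.*

**Proof of Lemma 7.** Write $\zeta_i=\zeta_i'+c_i\zeta$, with $(\zeta_i')$ independent of ζ and $c_i^2\le\operatorname{Var}(\zeta_i)/v^2$. In (i), this gives $E[\zeta_1^2\mid\zeta=u]\le\operatorname{Var}(\zeta_1)(1+u^2/v^2)$, and the claim follows.

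In (ii), $v^jq^{(j)}/q$ is a polynomial in $(u-E\zeta)/v$, which gives the first bound. The j-th derivative in u of $E\Psi((\zeta_i'+c_iu)_i)$ is at most $j!(d/v)^j$ in absolute value. Leibniz's rule gives the second bound. ∎

**Proof of the claims in Examples 1 and 2.** In Example 1 we may centre X. Condition A1 is clear, and A2 follows from Lemma 7(i). Let W denote the weight in A3. By Lemma 7(ii),

$$p_{s,t}^{(j)}(u)^2\le C(t-s)^{-(2j+1)H}p_{s,t}(u).$$

Also

$$E[Wp_{s,t}(u)]=f(u)\,E\Big[1+\frac{(X(s')-X(t))^2}{(t-s')^{2H}}\,\Big|\,X(t)=u\Big],\tag{A.5}$$

which is bounded by Lemma 7(i). This proves A3.

In Example 2, with constants now depending on A, condition A2 follows by integrating the bound for j = 0 against $(u-y)^2f(y)\,dy$. For A3, use

$$p_{s,t}^{(j)}(u)^2\le C(t-s)^{-j-1/2}\phi_{A(t-s)}(u-X(s)).$$

Given X(s′), the last factor has expectation at most $C\phi_{A(t-s')}(u-X(s'))$, by convolution. Multiply by W and integrate against the bounded density of X(s′). ∎

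**Proof of Proposition 5.** Let Q be the law under which the $\xi_D$ are replaced by independent standard normal variables, independent of everything else. Under Q and given U, the process X is centred Gaussian, with

$$1\le\operatorname{Var}X(t)\le2,\qquad \operatorname{Var}(X(t)-X(s))\le C|t-s|^{2H}.\tag{A.6}$$

For the tents this uses $h\min\{1,|t-s|/\Delta_R\}\le|t-s|^H$. Since |Ψ| ≤ 1, every nonnegative function F of U, G and at most two of the $\xi_D$ satisfies

$$E_\varepsilon F\le4E_QF.\tag{A.7}$$

*Part (i).* Let D be the leaf containing t. Since $E\sigma_D=\varepsilon$, the density of X(t) given U is $q+\varepsilon w$. Here q and w are as in Lemma 7(ii), for the vector $(X(t),V_D,\xi_D)$ under Q. Taking d = 1/h gives

$$|f_\varepsilon^{(j)}|\le C(1+\varepsilon h^{-j})\le C,\qquad j\le\beta.$$

This is A1. Condition A2 follows from (A.6), (A.7) and Lemma 7(i).

For A3, let $\mathcal F_s$ be generated by U, the path of G up to s, and the signs and variables $\xi_D$ of the blocks that start at or before s. These $\xi_D$ involve G only up to time s, and only signs that belong to $\mathcal F_s$. Hence, given $\mathcal F_s$, the future of G has its usual Gaussian conditional law. The remaining signs are independent of it and follow their original transitions.

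Put $\tau=(t-s)^H$, and now let q be the Q-conditional density of X(t) given $\mathcal F_s$. By (6) and (A.6), its standard deviation is of order τ. If $t_R\le s$, then $p_{s,t}=q$.

If $t_R>s$, then

$$p_{s,t}=q+\bar\sigma w,\qquad \bar\sigma=E[\sigma_D\mid\mathcal F_s],$$

with w as in Lemma 7(ii) for the Q-conditional law. Let k be the largest level with $t_k\le s$, and let k = 0 if there is none. Then $\tau\le\rho_k$, and the martingale property of the signs gives

$$|\bar\sigma|\le\alpha_k\le\min\{1,h/\tau\}^\lambda.$$

The coordinates of $(V_D,\xi_D)$ have conditional standard deviations at most $d=C\max\{1,\tau/h\}$. Thus $|\bar\sigma|d^j\le C$ for j ≤ λ. In both cases Lemma 7(ii) yields

$$p_{s,t}^{(j)}(u)^2\le C\tau^{-2j-1}q(u).$$

The product Wq(u) involves at most two of the $\xi_D$. Its expectation is bounded by (A.7) and by (A.5), applied under Q given U. This proves A3. No constant in this part depends on R or h.

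*Part (ii).* Return to the densities given U alone, so that $f_\varepsilon(0)-f_0(0)=\varepsilon Ew(0)$. Under Q, given U and X(t) = 0, the vector $(V_D,\xi_D)$ is centred Gaussian. Its coordinates have bounded variances, because $\operatorname{Var}(G(t_k)-X(t))\le C\rho_k^2$. The formula for a conditional covariance gives

$$E_Q\Big[-\frac{G(t_R)}h\,\xi_D\,\Big|\,U,\ X(t)=0\Big]=\frac{\operatorname{Cov}(G(t_R),G(t)\mid U)\,\Lambda_D(t)}{1+h^2\Lambda_D(t)^2}\ge\frac{\Lambda_D(t)}4.$$

Here $h_0$ is chosen so that the covariance, which is at least $1-Ch^2$, exceeds 1/2.

By the Cauchy–Schwarz and Chebyshev inequalities, inserting the cutoffs χ changes the left side by at most $C\sqrt R/M$. Also $q(0)\asymp1$ and $E\Lambda_D(t)=1/2$. For large $C_0$ it follows that $Ew(0)\ge c\gamma$. Finally $1/\gamma\le CM^2(R+2)^\beta\le C^R$, which proves (ii).

*Part (iii).* We give the observer certain signs, which carry all the information about ε, and bound their cost.

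*Step 1: the disclosed signs.* The following definitions apply to each curve separately.

- A reading at t *probes* the times $t,t_1,\dots,t_R$.
- A block of level k is *marked* if it, or one of its two neighbors of that level, contains a time probed in passes 1,…,k.
- A block is *fresh* if it is marked and none of its ancestors is marked.
- A block B of level k is *active* if $|G(t_B)|\le M\rho_k$.

The fresh blocks of level k are determined by the origins U, the randomness of the design and the results of passes before k. Their expected number under $P_0$, over all curves, is at most 3(R+1)N.

Put $k^*=k$ if θ = 2λ+1, and $k^*=R$ otherwise. We form an enlarged record. It begins with the randomness of the design and all the pairs $(U_i,G_i)$. Then, for k = 1,…,R, it lists

1. one at a time, the signs of the active blocks of level $k^*$ that lie in fresh blocks of level k;
2. the variables $\xi_D$ of the leaves read in pass k.

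The data are a function of this record, so it suffices to bound the divergence between its two laws. The position of each entry is determined by the preceding entries. Its conditional law can therefore be computed as if the positions were fixed.

No disclosed block is an ancestor of another, because this is true of fresh blocks. A leaf D read in pass k lies in a marked block of level k, and hence in a fresh block of some level l ≤ k. The block of level $l^*$ containing D is then either disclosed or inactive. If it is inactive, then $\Psi(V_D,\cdot)=0$ and $\xi_D$ is an independent standard normal variable.

The Markov property of the tree now has two consequences. The entries $\xi_D$ have the same conditional laws under $P_0$ and $P_\varepsilon$. Given the signs already disclosed, these entries are also independent of the next disclosed sign. By the chain rule, the divergence is the $P_0$-expected sum of the conditional divergences of the disclosed signs.

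*Step 2: the cost of one sign.* Let B, of level l, be the next block to be disclosed. Write $\sigma_1,\dots,\sigma_l=\sigma_B$ for the signs along its branch. As a function of $\sigma_j$, the likelihood of the signs already disclosed below the j-th of these blocks is proportional to $1+\omega_j\sigma_j$. The numbers $\omega_j\in[-1,1]$ do not depend on ε, and $\omega_l=0$.

Given the disclosed signs, $(\sigma_j)$ is thus a Markov chain with

$$E\sigma_1=\Theta_1(\varepsilon/\alpha_1),\qquad E[\sigma_j\mid\sigma_{j-1}]=\Theta_j\Big(\frac{\alpha_{j-1}}{\alpha_j}\sigma_{j-1}\Big),\qquad \Theta_j(z)=\frac{z+\omega_j}{1+z\omega_j}.$$

Each $\Theta_j$ is 4-Lipschitz on [−1/2,1/2]. Hence, for j ≥ 2, $E\sigma_j$ is an affine function of $E\sigma_{j-1}$ that does not depend on ε and has slope at most $4\alpha_{j-1}/\alpha_j$ in absolute value. The conditional means of $\sigma_B$ under the two laws therefore differ by at most $4^l\varepsilon/\alpha_l$.

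Both means lie in [−1/2,1/2], since $\omega_l=0$. Bounding the Kullback–Leibler divergence by the χ² divergence, we find that this sign contributes at most

$$\tfrac43\,16^l\varepsilon^2/\alpha_l^2\le C^R\varepsilon^2(\rho_l/h)^{2\lambda}.\tag{A.8}$$

*Step 3: the number of signs.* Work under $P_0$. Generate each $\xi_D$ from $\sigma_D$, $V_D$ and an independent uniform variable, by the quantile transform. Let $\mathcal H_k$ be generated by the randomness of the design, all origins, signs and uniform variables, and the values of the $G_i$ at the times probed before pass k.

The readings before pass k are $\mathcal H_k$-measurable, and hence so are the fresh blocks of level k. Each probed time is chosen from earlier probed values and from variables independent of the $G_i$. Given $\mathcal H_k$, each $G_i$ therefore has the Gaussian law obtained by conditioning on its values at those times.

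A fresh block of level k ≥ 2 has an unmarked parent. Each of its points is thus at distance at least $\Delta_{k-1}$ from all times probed on that curve before pass k. By (6), the value of G at such a point has conditional standard deviation at least $c\rho_{k-1}$. The same bound holds for k = 1, when nothing has been probed.

A fresh block of level k contains $\Delta_k/\Delta_{k^*}$ blocks of level $k^*$. Each is active with conditional probability at most $CM\rho_{k^*}/\rho_{k-1}$. Together with (A.8), this bounds the divergence by

$$C^RN\varepsilon^2\sum_{k=1}^R\frac{\Delta_k}{\Delta_{k^*}}\,\frac{\rho_{k^*}}{\rho_{k-1}}\Big(\frac{\rho_{k^*}}h\Big)^{2\lambda}.$$

For either definition of $k^*$, the summand equals $(h/\rho_{k-1})(\rho_k/h)^\theta$. By (3) this is at most $Ch^a$, which proves (iii). ∎

**Proof of Theorem 2.** We use the two-point bound [18, Theorem 2.2]. If two laws of the data have divergence at most 1 and their targets differ by d, then every estimator has mean squared error at least $d^2/(16e)$ under one of them. We may take x = 0.

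Let h be the largest number $2^{-JH}$ not exceeding $h_0N^{-1/(2\beta+a)}$, and let $\varepsilon=c_1^Rh^\beta$. For small $c_1\le1/2$, Proposition 5 gives two laws in $\mathcal P$ whose data have divergence at most 1 and whose targets differ by at least $c^Rh^\beta$. Hence $\mathcal M_R(n,N)\ge c^RN^{-2\beta/(2\beta+a)}$.

Next take X = G + ζ, where ζ is an independent normal variable with variance 1 and mean either 1 or $1+n^{-1/2}$. By Example 1, both laws belong to $\mathcal P$ if $L_0$ is large enough. Their densities at 0 differ by at least $cn^{-1/2}$. The divergence between n complete curves is at most that between n copies of ζ, which is 1/2. Hence $\mathcal M_R(n,N)\ge c/n$. Averaging the two bounds proves the theorem. ∎

**Proof of Corollary 3.** Part (i) is immediate from Theorems 1 and 2.

For (ii), note that θ > 1, and let $N=n(\log n)^b$ with b > 0. If $R=1+\lceil\log\log n/\log\theta\rceil$, then $a_R\le1/\log n$ and $C^R\le(\log n)^{C'}$ for large n. Theorem 1 gives risk O(1/n) once b is large enough.

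Conversely, suppose that $R\le(1-\delta)\log\log n/\log\theta$ along a subsequence, for some δ > 0. Then $a_R\ge c(\log n)^{\delta-1}$. For every fixed b, Theorem 2 gives

$$n\,\mathcal M_R(n,N)\ge(\log n)^{-C-b}\exp\{c(\log n)^\delta\}\to\infty$$

along that subsequence. ∎

**Proof of Theorem 4.** The processes in the proof of Theorem 2 have constant means and uniformly bounded fourth moments. After centring, and with $L_0$ enlarged if necessary, they satisfy A1–A3 and (5). This gives the lower bound.

For the upper bound we may assume $n_0\ge3$. Put

$$x_0=x-\mu(t_*),\qquad \delta(t)=\hat\mu(t)-\mu(t)-\big(\hat\mu_*-\mu(t_*)\big),$$

so that $Y(t)=e(t)-x_0-\delta(t)$. The mean μ varies by at most $L\ell^{-1/2}$ on each bin. Also $\int_T(\hat\mu-\mu)$ and $\hat\mu_*-\mu(t_*)$ are averages of $\ell^2$ independent centred variables with bounded fourth moments. Consequently

$$\sup_tE\delta(t)^4\le C/n_0,\qquad E\Big(\int_T\delta\Big)^2\le C/n_0.\tag{A.9}$$

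The pilot takes at most 2N/3 readings and leaves at least n/3 curves. The bound on the remaining readings used only f ≤ L, so it holds for every δ.

Add the pilot data, which are independent of the remaining curves, to the filtration. Given the pilot, the proof of (A.1) applies to e with x replaced by $x_0+\delta(s_l)$. The right side of (A.2) acquires the factor

$$1+\big(\delta(s')^2+\delta(s_l)^2\big)/r^2.$$

This factor has bounded expectation, by (A.9) and $r\ge h\ge cn_0^{-1/4}$. Thus (A.1), Lemma 6 and (A.4) remain valid when the expectations include the pilot. The expected conditional variance of the estimator is therefore at most $C/n+C^Rh^{-a}/N$.

By (A.3) and β ≥ 2, its conditional mean is

$$\int_T\!\int K_h(u)f(x_0+\delta(t)+u)\,du\,dt=f(x_0)+f'(x_0)\int_T\delta+O\Big(h^\beta+\int_T\delta^2\Big).$$

By (A.9), the squared conditional bias has expectation at most $C(h^{2\beta}+1/n_0)$. Finally

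$$h^{2\beta}\le N^{-2\beta/(2\beta+a)}+1/n_0,\qquad h^{-a}/N\le CN^{-2\beta/(2\beta+a)},\qquad 1/n_0\le1/n+1/N,$$

which completes the proof. ∎
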